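# Online graph learning from incomplete graph signals: Dynamic regret without a condition number

Claude

*Autonomous unpublished manuscript*

**Keywords:** Graph learning; Incomplete data; Online learning; Dynamic regret; Multiplicative updates

## Abstract

Graphs often have to be inferred from streams of smooth signals with missing entries. Zhang and Wang bounded the dynamic regret of an online expectation maximization (EM) method for this task by a path length plus a cumulative gradient error. Their path coefficient grows as $\varepsilon^{-3}$, where $\varepsilon$ is a small constant that smooths the log-degree barrier. We give an M step with the same $O(d^2)$ cost on $d$ nodes and no stepsize. It replaces the condition number in their bound by $O(\ln d)$, permits $\varepsilon=0$, and needs no boundedness assumption. The gradient errors enter through their squares, with a coefficient that is optimal up to the factor $d/(d-1)$. The result also holds for the log-determinant model. We then remove the path length for arbitrary streams averaged with a forgetting factor. Finally, for drifting Gaussian signals with independently missing entries, we remove the error term too. The resulting regret per slot is minimax optimal for the log-degree model, up to an absolute constant.

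## 1. Introduction

Graph learning (GL) seeks a topology on which observed signals vary slowly. A standard formulation adds a logarithmic barrier and a quadratic penalty to the Dirichlet energy [2]. When signals arrive one at a time with missing entries, an online method must estimate their statistics and revise the graph within each slot.

Zhang and Wang [1] combine an online E step with one projected gradient step. At the best permitted stepsize, their Theorem 1 reads

$$
Reg_d(T)\le \kappa B_\phi P(T)+\frac{B_\phi}{4\beta}E(T),\qquad \kappa=1+\frac{\alpha(d-1)}{2\beta\varepsilon^2}. \tag{1}
$$

Here $\alpha$ and $\beta$ weight the barrier and the penalty. The quantity $P(T)$ is the path length of the optimal graphs, including the initial distance, and $E(T)$ is the cumulative gradient error. The gradient bound satisfies $B_\phi\ge\alpha\sqrt{2d(d-1)}/\varepsilon$. Both the statistics and the iterates are assumed bounded. The bound diverges as $\varepsilon\to0$ or $\beta\to0$, and neither $P(T)$ nor $E(T)$ is controlled.

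Other online GL guarantees have related restrictions. The tracking bound of [3] and the static regret bound of [4] assume that degrees stay away from zero. The analysis of [5] requires a stepsize of order $\varepsilon^2$. In general online optimization, where the loss is revealed only after the decision, strongly convex Lipschitz losses admit regret $\widetilde O(1+T^{1/3}P^{2/3})$ [6]. Squared path length bounds are available with several gradient steps per slot [7]. Relative smoothness gives bounds with an additional variation term [8]. These first-order bounds depend on Lipschitz, smoothness or divergence constants, which a logarithmic barrier makes unbounded.

We instead use a multiplicative update. Such updates are classical in emission tomography and portfolio selection [9,10], and one has been proposed for batch GL [11]. For a fixed objective, $O(1/t)$ rates without Lipschitz gradients are known [12,13,14]. We borrow the use of spending as the state, with a relative entropy potential, from proportional response dynamics [15], whose behavior in changing markets is studied in [16]. Keeping the state above a floor is an idea of Herbster and Warmuth [17].

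A plain floor costs regret in every slot, and tuning it leaves a factor $\ln T$. Our new ingredients are a test that decides when to subtract the floor and a pruning step that cancels the remaining loss. The contributions are the following.

- Theorem 1 replaces $\kappa$ in (1) by $O(\ln d)$ and $B_\phi$ by a constant that stays bounded as $\varepsilon\to0$. It replaces the error term by an essentially optimal quadratic one. It also covers the log-determinant model; bounds for other models were left open in [1].
- Theorem 2 bounds the regret on the estimated losses without any path length, for arbitrary signals and missing patterns.
- Theorem 3 determines the minimax regret per slot for drifting Gaussian signals with independently missing entries. An $O(d^2)$ update attains it.
- Proposition 1 shows that neither the update of [1] nor any other deterministic rule that responds to new data edge by edge can satisfy Theorem 1.

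Section 2 fixes the model, Section 3 gives the algorithm and its analysis, and Section 4 concludes. The longer proofs are in the appendices.

**Notations:** The $s=d(d-1)/2$ node pairs, $d\ge2$, are indexed by $l=\{i,j\}$, and $w[l]$ is an entry of $w\in\mathbb R^s$. Products $\circ$, quotients, powers, logarithms, maxima, positive parts $(\cdot)_+$ and inequalities of vectors are entrywise. The all-one vector is $\mathbf 1$, and $\succeq$ is the semidefinite order.

## 2. Background

Let $w\ge0$ collect the edge weights of a graph with Laplacian $L(w)$. For a covariance matrix $Q$, we have $\operatorname{tr}(L(w)Q)=\langle \mathcal T^*Q,w\rangle$, where $(\mathcal T^*Q)[l]=Q[ii]+Q[jj]-2Q[ij]\ge0$. Given $\alpha>0$ and $\beta\ge0$, we consider the loss

$$
\phi(w;z)=\langle z,w\rangle+2\beta\|w\|_2^2-\alpha\ln g(w),\qquad g(w)=\det A(w), \tag{2}
$$

where $A(w)=A_0+\sum_lw[l]A_l$ is a $d\times d$ matrix. We call $w\ge0$ *feasible* if $g(w)>0$, and the loss is $+\infty$ otherwise. Two cases are of main interest.

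- **Log-degree model.** Here $A(w)$ is diagonal with entries $\deg_i(w)+\varepsilon$, where $\varepsilon\ge0$. The loss in [1] is written with $\varepsilon=0$, while its gradient and analysis use $\varepsilon>0$. We cover both.
- **Log-determinant model.** Here $A(w)=L(w)+\varepsilon I$ or $A(w)=L(w)+\varepsilon\mathbf 1\mathbf 1^\top/d$, where $\varepsilon>0$. The latter gives the pseudo-determinant of the Gaussian likelihood up to a constant factor.

Define the barrier gradient and the *shares* of the edges by

$$
\lambda(w)=\alpha\nabla\ln g(w),\qquad m(w)=w\circ\lambda(w).
$$

For example, in the log-degree model with $\varepsilon=0$, we have $m(w)[l]=\alpha w[l](1/\deg_i+1/\deg_j)$.

## 3. Online graph learning from incomplete data

### 3.1. Proposed online algorithm

#### 3.1.1. Online E step

At slot $t$, the E step converts the observations received so far into a vector $\hat z_t\ge0$. Theorem 1 allows any such rule, including one that depends on earlier graphs.

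In [1], $\hat z_t=\mathcal T^*Q_t$. Let $\tilde\xi_t$ and $C_t\succeq0$ be the imputed conditional mean and covariance of the new signal, let $\xi_{t-1}$ be the running mean, and let $\rho$ be the forgetting factor. The recursion of [1] is equivalent to

$$
Q_t=(1-\rho)Q_{t-1}+\rho C_t+\rho(1-\rho)(\tilde\xi_t-\xi_{t-1})(\tilde\xi_t-\xi_{t-1})^\top. \tag{3}
$$

In particular, $\hat z_t\ge(1-\rho)\hat z_{t-1}$ for all data.

#### 3.1.2. Online M step

The algorithm carries over the amount spent on each edge rather than its weight. Given a spending vector $p\ge0$, compute

$$
v=\frac{2p}{\hat z_t+\sqrt{\hat z_t^2+16\beta p}},\qquad k=\hat z_t+4\beta v,\qquad r=\frac{\lambda(v)}{k}, \tag{4}
$$

with $0/0=0$ in the first formula. Thus $v$ is the nonnegative solution of $v\circ k=p$. The vector $k$ is the marginal cost, and $r$ is the ratio of marginal gain to marginal cost. Set

$$
\Gamma=2d^3+\frac{2\beta\varepsilon^2}{\alpha},\qquad \sigma=\frac{\alpha}{(2\Gamma)^3},\qquad \Lambda=\ln\frac{2\alpha d}{\sigma}.
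$$

Whenever $\beta\varepsilon^2\le\alpha d^3$, and so for all small $\varepsilon$, we have $\Lambda\le10\ln(2d)$.

> **Algorithm 1.** Online multiplicative graph learning
>
> **Input:** a feasible $w_0$. Set $q_1=m(w_0)+\sigma\mathbf 1$.
>
> **For** $t=1,2,\dots$:
> 1. Obtain $\hat z_t$ from the E step and evaluate (4) at $p=q_t$.
> 2. If $\max_l r[l]>2$ (a *coarse* slot), output $w_t=v$.
> 3. Otherwise (a *fine* slot), re-evaluate (4) at $p=q_t-\sigma\mathbf 1$ and output $w_t=\big(v-\sigma\,(1/\lambda(v)-1/k)_+\big)_+$.
> 4. Using the last computed $r$, set $q_{t+1}=\max\{q_t\circ r,\sigma\mathbf 1\}$.

Write $v_t$ for the last $v$ computed in slot $t$. Each M step evaluates $\lambda$ at most twice. It takes $O(d^2)$ arithmetic operations for the log-degree model and $O(d^3)$ for the log-determinant model.

### 3.2. Dynamic regret analysis

Let $z_t$ be the statistic against which performance is measured, and let $e_t=\hat z_t-z_t$ be the gradient error. Put

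$$
\Delta_t(w)=\phi(w;z_t)-\min\phi(\cdot\,;z_t),\qquad \hat\Delta_t(w)=\phi(w;\hat z_t)-\min\phi(\cdot\,;\hat z_t).
$$

The dynamic regret is $Reg_d(T)=\sum_{t=1}^T\Delta_t(w_t)$. One may take $z_t$ to be the complete-data statistic or its population value. Taking $z_t=\hat z_t$ gives the regret on the estimated losses, as written in [1, Eq. (43)].

Let $w_t^*$ be any minimizer of $\phi(\cdot\,;z_t)$, and put $w_0^*=w_0$. With sums over $1\le t\le T$, define

$$
P(T)=\sum_t\|w_t^*-w_{t-1}^*\|_2,\qquad E(T)=\sum_t\|e_t\|_2,\qquad \Pi(T)=\sum_t\|m(w_t^*)-m(w_{t-1}^*)\|_1 .
$$

Let $P_2(T)$ and $E_2(T)$ be the first two sums with squared norms.

**Assumption 1.** The matrices $A_0$ and $A_l$ are positive semidefinite, $\|A_0\|_2\le\varepsilon$, $\operatorname{tr}A_l=2$ for every pair $l$, and $g(\mathbf 1)>0$.

**Assumption 2.** The vectors $z_t$ and $\hat z_t$ are nonnegative, and they are positive if $\beta=0$.

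Both models of Section 2 satisfy Assumption 1. Assumption 2 makes the losses coercive, so minimizers exist. The two assumptions are in force throughout. Our potential is the shifted relative entropy

$$
\Psi(b,q)=\sum_l\Big[(b[l]+\sigma)\ln\frac{b[l]+\sigma}{q[l]}-(b[l]+\sigma)+q[l]\Big]\ge0 .
$$

**Lemma 1.** *Let $u$ and $w$ be feasible.*

*(a) We have $\|m(w)\|_1\le\alpha d$ and $\lambda(w)[l]\ge2\alpha/(\varepsilon+2\|w\|_1)$. If $u\le w$, then $\lambda(u)\ge\lambda(w)$ and $\nabla g(u)\le\nabla g(w)$.*

*(b) If $h\ge0$ or $-w\le h\le0$, then $g(w+h)\ge g(w)(1+\langle\lambda(w),h\rangle/\alpha)$.*

*(c) We have $\|m(u)-m(w)\|_1\le2\|\lambda(w)\|_2\|u-w\|_2$.*

*(d) If $u$ minimizes $\phi(\cdot\,;z)$, then $\lambda(u)\le z+4\beta u$ and $m(u)=u\circ(z+4\beta u)$. Hence $\langle z,u\rangle+4\beta\|u\|_2^2\le\alpha d$.*

**Lemma 2.** *Algorithm 1 is well defined. In every slot, $v_t$ and $w_t$ are feasible, $k>0$, $q_t\ge\sigma\mathbf 1$, $\|q_t\|_1\le2\alpha d$, and $1+4\alpha\beta/\lambda(v_t)[l]^2\le\Gamma$ for all $l$. In a fine slot, the final ratios satisfy $r[l]\le3$.*

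**Lemma 3.** *For the final $p,v,r$ of slot $t$ and every feasible $u$,*

$$
\hat\Delta_t(v)-\hat\Delta_t(u)+2\beta\|v-u\|_2^2\le\langle m(u),\ln r\rangle+\langle p,\mathbf 1-r\rangle .
$$

**Lemma 4.** *For every feasible $u$,*

$$
\hat\Delta_t(w_t)+2\beta\max\{\|w_t-u\|_2^2,\|v_t-u\|_2^2\}
\le\frac d{d-1}\Big[\hat\Delta_t(u)+\Psi(m(u),q_t)-\Psi(m(u),q_{t+1})\Big].
$$

*In a coarse slot, moreover, $\hat\Delta_t(w_t)\ge\alpha/(8\Gamma)$.*

Appendix A proves the four lemmas. Lemma 4 is the central one: its potential does not involve $\hat z_t$, and the floor $\sigma$ leaves no additive remainder.

**Theorem 1.** *Under Assumptions 1–2, Algorithm 1 satisfies the following for every $T$ and every realization of the data.*

*(i) For all feasible $u_1,\dots,u_T$, with $u_0=w_0$,*

$$
\sum_t\hat\Delta_t(w_t)\le\frac d{d-1}\Big(\sum_t\hat\Delta_t(u_t)+\Lambda\sum_t\|m(u_t)-m(u_{t-1})\|_1\Big).
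$$

*(ii) With $B=\max_{1\le t\le T}\|\lambda(w_t^*)\|_2$,*

$$
Reg_d(T)\le\frac d{d-1}\Big(\Lambda\,\Pi(T)+\frac{E_2(T)}{8\beta}\Big)
\le\frac d{d-1}\Big(2\Lambda B\,P(T)+\frac{E_2(T)}{8\beta}\Big). \tag{5}
$$

*If $\beta=0$ and all $e_t=0$, this holds with the error term omitted.*

*(iii) Let $\beta>0$, $H=\max_t\|z_t\|_\infty+5\sqrt{\alpha\beta d}$, and $C_2=\sigma^{-2}\big(H^2/(2\beta)+4\alpha d\big)+8\Gamma/\alpha$. Then*

$$
Reg_d(T)\le16\,C_2B^2P_2(T)+E_2(T)/\beta .
$$

**Proof.** Put $b_t=m(u_t)$, $D_t=\Psi(b_t,q_t)-\Psi(b_t,q_{t+1})$ and $\mathcal D=\sum_tD_t$. The potential is nonnegative and convex in $b$, and $\Psi(b_0,q_1)=0$. Therefore

$$
\mathcal D\le\sum_t\big[\Psi(b_t,q_t)-\Psi(b_{t-1},q_t)\big]
\le\sum_t\|b_t-b_{t-1}\|_1\Big\|\ln\frac{b_t+\sigma\mathbf 1}{q_t}\Big\|_\infty. \tag{6}
$$

All entries of $b_t+\sigma\mathbf 1$ and $q_t$ lie in $[\sigma,2\alpha d]$, so the last norm is at most $\Lambda$. Summing Lemma 4 proves (i), and also the first inequality of (5) when all $e_t=0$.

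From now on take $u_t=w_t^*$. For $\beta>0$, strong convexity gives

$$
\hat\Delta_t(u_t)\le\max_x\big\{\langle e_t,u_t-x\rangle-2\beta\|u_t-x\|_2^2\big\}=\frac{\|e_t\|_2^2}{8\beta}. \tag{7}
$$

We also have the identity

$$
\Delta_t(w_t)=\hat\Delta_t(w_t)-\hat\Delta_t(u_t)+\langle e_t,u_t-w_t\rangle. \tag{8}
$$

Lemma 4 and (7) then yield

$$
\Delta_t(w_t)\le\frac{d\,D_t+\hat\Delta_t(u_t)}{d-1}+\langle e_t,u_t-w_t\rangle-2\beta\|u_t-w_t\|_2^2
\le\frac d{d-1}\Big(D_t+\frac{\|e_t\|_2^2}{8\beta}\Big).
$$

Thus $Reg_d(T)\le\frac d{d-1}(\mathcal D+\mathcal E)$, where $\mathcal E=E_2(T)/(8\beta)$. Together with (6) and Lemma 1(c), this proves (ii).

For (iii), let $X_t=\hat\Delta_t(w_t)+2\beta\|v_t-u_t\|_2^2+\|e_t\|_2^2/(8\beta)$. Lemma 4, (7) and $\mathcal D+\mathcal E\ge0$ give $\sum_tX_t\le2\mathcal D+3\mathcal E$. By Lemma 1(d), the final $p$ of slot $t$ satisfies

$$
p-b_t=\big(z_t+4\beta(v_t+u_t)\big)\circ(v_t-u_t)+e_t\circ v_t .
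$$

Here $4\beta\|v_t\|_2^2\le2\alpha d$ and $4\beta\|u_t\|_2^2\le\alpha d$. The vector $q_t-\sigma\mathbf 1$ differs from $p$ only in coarse slots, where $1\le8\Gamma\hat\Delta_t(w_t)/\alpha$. By the Cauchy–Schwarz inequality,

$$
\|b_t+\sigma\mathbf 1-q_t\|_\infty\le H\|v_t-u_t\|_2+\sqrt{\tfrac{\alpha d}{2\beta}}\,\|e_t\|_2+\sigma\sqrt{\tfrac{8\Gamma}{\alpha}\hat\Delta_t(w_t)}\le\sigma\sqrt{C_2X_t}.
$$

The logarithm is $1/\sigma$-Lipschitz on $[\sigma,\infty)$. Hence (6) and Lemma 1(c) give $\mathcal D\le4C_2B^2P_2(T)+\frac14\sum_tX_t$. It follows that $\mathcal D\le8C_2B^2P_2(T)+\frac32\mathcal E$. Substituting into $Reg_d(T)\le2(\mathcal D+\mathcal E)$ proves (iii). ∎

To compare (5) with (1), note that $\lambda(w)[l]\le2\alpha/\varepsilon$ in the log-degree model, so $B\le B_\phi$. The factor $\kappa$ is therefore replaced by at most $4\Lambda$, which is at most $40\ln(2d)$ for small $\varepsilon$. Lemma 1(d) also gives

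$$
B\le\max_t\|z_t\|_2+2\sqrt{\alpha\beta d},
$$

so the whole path coefficient in (5) stays bounded as $\varepsilon,\beta\to0$.

The error term is now quadratic. If $d\ge4$ and both statistics have norm at most $B_\phi$, then $\|e_t\|_2\le\sqrt2B_\phi$, and this term never exceeds the one in (1). Finally, each summand of $\Pi(T)$ is at most $2\alpha d$. A change of the optimal graph thus adds $O(\alpha d\Lambda)$ to the bound, however large the change is.

### 3.3. A bound without the path length

The recursion (3) limits how fast the statistics can decrease. That property alone controls the regret on the estimated losses.

**Theorem 2.** *Suppose $\hat z_1>0$ and $\hat z_t\ge(1-\rho_t)\hat z_{t-1}$ for $t\ge2$, where $0<\rho_t\le1/2$. Let $V=4\sum_{t=2}^T\rho_t+\ln\max\{1,\|\hat z_T/\hat z_1\|_\infty\}$. For $T\ge2$, Algorithm 1 satisfies*

$$
\sum_t\hat\Delta_t(w_t)\le\alpha d\Big(6\sqrt{\Lambda VT}+4\Lambda(1+V)\Big).
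$$

**Proof.** If $z'\le cz$ with $c\ge1$, then $A(u/c)\succeq A(u)/c$ implies

$$
\phi(u/c;z')\le\phi(u;z)+\alpha d\ln c. \tag{9}
$$

Put $f_t=\min\phi(\cdot\,;\hat z_t)/(\alpha d)$ and $R_t=2\sum_{j=2}^t\rho_j$. For $t\le t'$ we have $\hat z_t\le \exp(R_{t'}-R_t)\hat z_{t'}$, so $f_t+R_t$ is nondecreasing by (9). Let $\tau_t=f_t-f_1+2R_t$. Then $\tau_1=0$ and $\tau_{t'}-\tau_t\ge R_{t'}-R_t$. Another use of (9) gives $\tau_T\le V$.

Fix $\gamma\in(0,1]$ and group the slots by the value of $\lfloor\tau_t/\gamma\rfloor$. This gives at most $1+V/\gamma$ intervals. On an interval ending at $t'$, use a minimizer $u$ of $\phi(\cdot\,;\hat z_{t'})$ as comparator. Since $R_{t'}-R_t\le1$ on this interval, Lemma 1(d) gives

$$
\frac{\hat\Delta_t(u)}{\alpha d}\le f_{t'}-f_t+\exp(R_{t'}-R_t)-1\le\tau_{t'}-\tau_t\le\gamma .
$$

Theorem 1(i) now bounds the sum by $2\alpha d\,[T\gamma+2\Lambda(1+V/\gamma)]$. Take $\gamma=\min\{1,\sqrt{2\Lambda V/T}\}$. ∎

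Suppose the statistics grow at most polynomially and $\varepsilon$ is small. The choice $\rho_t=1/t$ gives a leading term $O(\alpha d\sqrt{T\ln T\ln d})$. A constant $\rho\le1/\Lambda$ gives long-run regret $O(\alpha d\sqrt{\rho\ln d})$ per slot. These bounds require no lower bound on $\beta$ and no assumption on the missing mechanism.

### 3.4. A bound without the gradient error

To control $e_t$, we need a signal model.

**Assumption 3.** The signals $x_t\sim\mathcal N(0,\Sigma_t)$ are independent. The vectors $z_t=\mathcal T^*\Sigma_t$ are positive and satisfy $\|\ln z_t-\ln z_{t-1}\|_\infty\le\nu$, where $\nu>0$. Each entry of each signal is observed with probability $\omega\in(0,1]$, independently of everything else.

Here we use inverse probability weighting, as in [18], for the E step. Let $o_t[l]$ indicate that both nodes of $l=\{i,j\}$ are observed. Starting from $\hat z_0=\mathbf 1$, set

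$$
\hat z_t[l]=(1-\rho)\hat z_{t-1}[l]+\rho\,\omega^{-2}o_t[l]\,(x_t[i]-x_t[j])^2. \tag{10}
$$

**Theorem 3.** *There are absolute constants $c_0,c,C>0$ such that the following holds whenever $\delta:=(\nu\ln d/\omega^2)^{1/3}\le c_0$.*

*(i) Let Assumption 3 hold and $\beta\varepsilon^2\le\alpha d^3$. Algorithm 1 with (10) and $\rho=\nu/\delta$ satisfies*

$$
\mathbb E\,Reg_d(T)\le C\alpha d\,\delta\,T+o(T).
$$

*The $o(T)$ term depends on the covariance sequence only through $z_1$.*

*(ii) Consider the log-degree model with $\varepsilon=0$, any $\beta\ge0$, and even $d\ge20$. There is a vector $z_1$ such that, for every online algorithm and all large $T$, some sequence starting at $z_1$ and satisfying Assumption 3 gives*

$$
\mathbb E\,Reg_d(T)\ge c\,\alpha d\,\delta\,T .
$$

Appendix B contains the proof. Part (ii) applies to randomized algorithms with unlimited computation. Thus two gradient evaluations per slot attain the optimal worst-case dependence on $\alpha$, $d$, $\nu$ and $\omega$, including the logarithm.

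### 3.5. Some discussions

Call an M step *edgewise* if $w_t[l]$ depends on $\hat z_t$ only through $\hat z_t[l]$. It may depend on all earlier statistics arbitrarily. The updates of [1,3,4] are edgewise. The next result, proved in Appendix C, shows that the error term in (5) is sharp and that a different kind of update is needed.

**Proposition 1.** *The following statements hold in the log-degree model.*

*(a) Let $d\ge4$ and $\beta>0$. For every M step that sees only $(\hat z_t)$ and every $T$, there are constant sequences $z_t\ne\hat z_t$ for which the expected regret is at least $E_2(T)/(8\beta)$.*

*(b) There is a constant sequence with $e_t=0$ on which the update of [1], with any stepsize allowed there, has regret $\Omega(\varepsilon^{-2})$ as $\varepsilon\to0$, provided $T\ge\varepsilon^{-2}$.*

*(c) Let $d=4$, $\alpha=1$ and $\beta=\varepsilon=0$. Every deterministic edgewise M step has regret $\Omega(\ln T)$ on some sequence with $e_t=0$ and at most one change.*

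On the sequences in (b) and (c), Theorem 1 bounds the regret of Algorithm 1 by an absolute constant.

Our results have some limits. We have not shown that the factor $\ln d$ in (5) is necessary, and we have not optimized $\sigma$ or $C_2$. Theorem 3(i) uses $\nu$ and $\omega$ for tuning. For $\beta>0$, Theorem 3(ii) uses signals of large power, so it does not exclude faster rates under a fixed power constraint.

## 4. Conclusion

A multiplicative update of edge spending, combined with one test and one pruning step, removes the condition number from the path length bound for online graph learning. The guarantee covers the log-degree and log-determinant models, and it charges missing data an essentially optimal quadratic price. Under independent missingness, the method attains the minimax regret per slot for the log-degree model. Obtaining comparable rates when missingness depends on the observed values remains open.

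## Appendix A. Proofs of Lemmas 1–4

Dividing $\phi,z,\hat z_t,\beta,p,q_t,\sigma$ by $\alpha$ leaves $v$, $r$ and $w_t$ unchanged, so we take $\alpha=1$. We use

$$
\Gamma\ge16,\qquad ds\le\Gamma/4,\qquad \sigma=1/(8\Gamma^3),\qquad 1+\Lambda\le1+4\ln(2\Gamma)\le2\Gamma .
$$

Write $A_0$ and each $A_l$ as sums of rank-one positive semidefinite matrices. The Cauchy–Binet formula then shows that $g$ is a polynomial with nonnegative coefficients. In particular, every $w>0$ is feasible. Also, $\ln g$ is concave.

**Proof of Lemma 1.** (a) We have $\lambda(w)[l]=\operatorname{tr}(A(w)^{-1}A_l)$ and $\|m(w)\|_1=d-\operatorname{tr}(A(w)^{-1}A_0)$. The first expression is nonincreasing in $w$. The second is nondecreasing and at most $d$. The lower bound on $\lambda$ follows from $\|A(w)\|_2\le\varepsilon+2\|w\|_1$. Nonnegative coefficients make $\nabla g$ nondecreasing on $w\ge0$.

(b) In both cases, $\langle\nabla g(w+\theta h),h\rangle\ge\langle\nabla g(w),h\rangle$ for $\theta\in[0,1]$. Integrate over $\theta$.

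(c) Let $x=\max\{u,w\}$. Then $m(x)-m(u)\le(x-u)\circ\lambda(x)$ and $\|m(x)\|_1\ge\|m(u)\|_1$. Hence

$$
\|m(x)-m(u)\|_1\le2\|(m(x)-m(u))_+\|_1\le2\langle\lambda(x),x-u\rangle .
$$

Add the same inequality for $w$, and use $2x-u-w=|u-w|$ and $\lambda(x)\le\lambda(w)$.

(d) These are the first-order optimality conditions on $u\ge0$, combined with (a). ∎

**Proof of Lemma 2.** The bounds on $q_1$ follow from Lemma 1(a). Assume them for $q_t$, and let $v,k,r$ and $\lambda=\lambda(v)$ come from the first evaluation. Then $v,k>0$ and $4\beta\|v\|_2^2\le\|q_t\|_1\le2d$. By Lemma 1(a),

$$
4\beta/\lambda[l]^2\le2\beta\varepsilon^2+8\beta s\|v\|_2^2\le2\beta\varepsilon^2+4sd\le\Gamma-1. \tag{A.1}
$$

In a fine slot, mark the second evaluation by primes. We have $v'\le v$, $k'\le k$, and

$$
\sigma\mathbf 1=v\circ k-v'\circ k'\ge(v-v')\circ k .
$$

Since $\lambda\le2k$, Lemma 1(b) gives $g(v')\ge(1-2s\sigma)g(v)>0$. Lemma 1(a) then gives $\lambda\le\lambda'\le\lambda/(1-2s\sigma)$, so (A.1) holds for $\lambda'$ as well. Furthermore,

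$$
k-k'=4\beta(v-v')\le4\beta\sigma/k\le4\sigma\Gamma k .
$$

Therefore $k'>0$ and $r'[l]\le2/[(1-2s\sigma)(1-4\sigma\Gamma)]\le3$. The output is feasible by Lemma 1(b), because $\langle\lambda',v'-w_t\rangle\le s\sigma<1$.

In either type of slot, the final quantities satisfy $p\circ r=m(v_t)$ and $(q_t-p)\circ r\le3\sigma\mathbf 1$. Thus $\|q_{t+1}\|_1\le d+4s\sigma\le2d$, which completes the induction. ∎

**Proof of Lemma 3.** This adapts the inequality behind the static analyses [12,13,14] to a quadratic cost. The use of log-concave polynomials is akin to entropic independence [19].

Choose a monomial of $g$ with probability proportional to its value at $u$. Its exponent vector has mean $m(u)$. Jensen's inequality gives

$$
\ln g(u/r)\ge\ln g(u)-\langle m(u),\ln r\rangle .
$$

Concavity and $\lambda(v)=r\circ k$ give

$$
\ln g(u/r)\le\ln g(v)+\langle k,u\rangle-\langle p,r\rangle .
$$

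Hence $\ln g(u)-\ln g(v)\le\langle m(u),\ln r\rangle+\langle k,u\rangle-\langle p,r\rangle$. The lemma follows on adding the identity

$$
\langle\hat z_t,v-u\rangle+2\beta\big(\|v\|_2^2-\|u\|_2^2+\|v-u\|_2^2\big)=\langle p,\mathbf 1\rangle-\langle k,u\rangle. \qquad ∎
$$

**Proof of Lemma 4.** Drop the index $t$. Let $p,v,k,r$ be the final quantities, let $\lambda=\lambda(v)$, and let $w$ be the output. Denote the potential difference by $D$ and the maximum of the two squared distances by $N$. It suffices to prove

$$
\hat\Delta(w)-\hat\Delta(u)+2\beta(1-1/d)N\le D+\hat\Delta(w)/d. \tag{A.2}
$$

Put $\bar r=q_{t+1}/q=\max\{r,\sigma/q\}$. Then $D=\langle m(u)+\sigma\mathbf 1,\ln\bar r\rangle+\langle q,\mathbf 1-\bar r\rangle$. Since $\bar r\ge r$, Lemma 3 gives

$$
\hat\Delta(v)-\hat\Delta(u)+2\beta\|v-u\|_2^2\le D+\sum_l\psi[l], \tag{A.3}
$$

where $\psi=p\circ(\mathbf 1-r)-q\circ(\mathbf 1-\bar r)-\sigma\ln\bar r$. We omit $[l]$ when treating a single edge.

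*Step 1: a large ratio certifies a gap.* Consider an edge with $r\ge1$. Its weight is the same in $w$ and $v$. Also $\lambda(w)\ge\lambda(v)$, because $w\le v$. Increase this weight in $w$ by $x/\lambda$, where $x\ge0$. By Lemmas 1(b) and 2, the loss decreases by at least

$$
\ln(1+x)-x/r-2\beta x^2/\lambda^2\ge(1-1/r)x-\Gamma x^2/2 .
$$

Maximizing over $x$ gives

$$
\hat\Delta(w)\ge(1-1/r)^2/(2\Gamma). \tag{A.4}
$$

*Step 2: coarse slots.* Some ratio exceeds $2$, so (A.4) gives $\hat\Delta(w)\ge1/(8\Gamma)$. Here $p=q$, and each edge has

$$
\psi=q(\bar r-r)-\sigma\ln\bar r\le\sigma(1+\Lambda).
$$

Thus $\sum_l\psi[l]\le2s\sigma\Gamma\le1/(16d\Gamma)\le\hat\Delta(w)/d$. As $w=v$, (A.3) implies (A.2).

*Step 3: fine slots.* Put $h=v-w$, $y=k\circ h$ and $a=\lambda\circ h$. On each edge,

$$
y=\min\{p,\sigma(1/r-1)_+\},\qquad 0\le a=ry\le\sigma .
$$

Lemma 1(b), together with $\ln(1-x)\ge-x-x^2$ on $[0,1/2]$, gives

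$$
\hat\Delta(v)-\hat\Delta(w)\ge\langle y-a,\mathbf 1\rangle-2\beta\|h\|_2^2-s\|a\|_2^2 .
$$

Young's inequality gives $\|v-u\|_2^2\ge(1-1/d)N-(d-1)\|h\|_2^2$. Lemma 2 gives $2\beta\|h\|_2^2\le\Gamma\|a\|_2^2/2$. By (A.3), the left side of (A.2) is therefore at most

$$
D+\sum_l\big(\psi-y+a+d\Gamma a^2\big)[l].
$$

Consider first an edge with $r<1$. Since $p=q-\sigma$, we have $\bar r\le1$ and $y=\sigma(1/\bar r-1)$. Checking the two cases $\bar r=r$ and $\bar r=\sigma/q$ shows that $p(1-r)-q(1-\bar r)=-a$. Also $a\le\bar ry=\sigma(1-\bar r)$. Hence

$$
\psi-y+a=-\sigma\Big(\frac1{\bar r}-1+\ln\bar r\Big)\le-\frac\sigma2(1-\bar r)^2\le-\frac{a^2}{2\sigma}\le-d\Gamma a^2 .
$$

Such an edge contributes at most zero.

On every other edge, $1\le r\le3$, $y=a=0$ and $\bar r=r$. By (A.4),

$$
\psi=\sigma(r-1-\ln r)\le\sigma r(1-1/r)^2\le6\sigma\Gamma\hat\Delta(w).
$$

Since $6s\sigma\Gamma\le1/d$, (A.2) follows. ∎

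## Appendix B. Proof of Theorem 3

Take $c_0$ sufficiently small. Throughout, $\rho=\nu/\delta=\omega^2\delta^2/\ln d\le1/2$ and $\nu\le\rho/4$.

**Upper bound.** We have $\langle\hat z_t,w_t\rangle\le\|q_t\|_1\le2\alpha d$ and $\langle z_t,w_t^*\rangle\le\alpha d$. Thus (8) gives

$$
\Delta_t(w_t)\le\hat\Delta_t(w_t)+2\alpha d\,\|z_t/\hat z_t-\mathbf 1\|_\infty+\alpha d\,\|\hat z_t/z_t-\mathbf 1\|_\infty. \tag{B.1}
$$

Since $\hat z_1\ge\mathbf 1/2$ and $\mathbb E\hat z_T\le\mathbf 1+\mathrm e^{\nu T}z_1$, the quantity $V$ of Theorem 2 satisfies $\mathbb EV\le5\rho T+O(1)$. Also $\Lambda\rho\le20\delta^2$. Theorem 2 and Jensen's inequality give $\mathbb E\sum_t\hat\Delta_t(w_t)\le O(\alpha d\delta T)+o(T)$. It remains to bound the expectations of the two norms in (B.1) by $O(\delta)+o(1)$ as $t\to\infty$.

Fix an edge and write

$$
Y=\frac{\hat z_t[l]}{z_t[l]}=\frac{(1-\rho)^t}{z_t[l]}+\sum_{j=0}^{t-1}\gamma_jU_j,\qquad \gamma_j=\rho(1-\rho)^j\frac{z_{t-j}[l]}{z_t[l]} .
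$$

The $U_j$ are independent. Each is $\omega^{-2}$ times the product of a Bernoulli$(\omega^2)$ variable and an independent $\chi_1^2$ variable. The drift condition gives

$$
\rho\,\mathrm e^{-3\rho j}\le\gamma_j\le\rho\,\mathrm e^{-\rho j/2}.
$$

Likewise, the first term of $Y$ lies between $\mathrm e^{-3\rho t}/z_1[l]$ and $\mathrm e^{-\rho t/2}/z_1[l]$. Summing the geometric series with ratios $(1-\rho)\mathrm e^{\pm\nu}$ gives

$$
(1+\delta)^{-1}-o(1)\le\mathbb EY\le(1-2\delta)^{-1}+o(1).
$$

We use the moment form of Bernstein's inequality [20, Theorems 2.3 and 2.10]. It states that if independent variables satisfy $\sum_j\mathbb E|X_j|^i\le i!\,\mathsf v\,\mathsf c^{i-2}/2$ for all integers $i\ge2$, then their centered sum has $L^n$ norm $O(\sqrt{n\mathsf v}+n\mathsf c)$ for $n\ge2$.

Here $\mathbb EU_j^i\le i!\,2^i\omega^{2-2i}$ and $\sum_j\gamma_j^2\le2\rho$. We may therefore take $\mathsf v=16\rho/\omega^2$ and $\mathsf c=2\rho/\omega^2$. With $n=4\ln d$, this yields

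$$
\|Y-1\|_{L^n}\le O(\delta)+o(1). \tag{B.2}
$$

Next we bound $1/Y$. For $x\ge0$, we have $\mathbb E\,\mathrm e^{-xU_j}\le\exp(-x+3x^2/(2\omega^2))$. Chernoff's bound with $x=\omega^2/6$ gives

$$
\Pr\Big(\sum_{j<J}U_j\le J/2\Big)\le\exp(-J\omega^2/24).
$$

Take $J=i\lceil1/\rho\rceil\le t$ for an integer $i\ge1$, so that $i\le\rho J\le2i$. Then

$$
\Pr(1/Y>2\mathrm e^{6i})\le\exp\big(-in/(96\delta^2)\big)\le\mathrm e^{-7in}.
$$

We always have $1/Y\le z_1[l]\,\mathrm e^{3\rho t}$. Hence, for large $t$,

$$
\mathbb EY^{-n}\le(2\mathrm e^6)^n\sum_{i\ge0}\mathrm e^{-in}+\big(z_1[l]\,\mathrm e^{3\rho t}\big)^n\mathrm e^{-7n(\rho t/2-1)}\le2(2\mathrm e^6)^n+o(1).
$$

Hölder's inequality and (B.2) give $\|1/Y-1\|_{L^{n/2}}\le O(\delta)+o(1)$. Taking the maximum over the edges multiplies an $L^{n/2}$ bound by at most $s^{2/n}\le\mathrm e$. This proves (i).

**Lower bound.** We use independent time blocks, as is standard in nonstationary lower bounds [21]. Let $N=d/2$ and $K=\lfloor\delta/(2\nu)\rfloor\ge\delta/(4\nu)$. For each block of $2K$ slots, draw an independent uniform perfect matching $M$ between the first and last $N$ nodes. Let $L_M$ be its Laplacian. Within the block, set

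$$
\Sigma_t=S(I-\theta_tL_M),\qquad \theta_t=j\nu/3\quad\text{for } j=0,1,\dots,K,K-1,\dots,1 .
$$

The scale $S>0$ is chosen below. These signals are smooth on $M$, since $\Sigma_t=S(I+\frac{\theta_t}{1-2\theta_t}L_M)^{-1}$.

We have $\theta_t\le\delta/6\le1/8$. The entry $z_t[l]$ equals $\zeta_t=S(2-4\theta_t)$ on $M$, and it equals $S(2-2\theta_t)\ge\zeta_t(1+\theta_t)$ elsewhere. The logarithms of these entries are $3$-Lipschitz in $\theta_t$. Assumption 3 therefore holds, with $z_1=2S\mathbf 1$.

We may assume that each output has positive degrees, since its loss is otherwise infinite. Let $f_i$ be the fraction of the degree of node $i$ that $w_t$ places on its partner in $M$. Then

$$
\phi(w_t;z_t)\ge\sum_i\Big[\frac{\zeta_t}2\big(1+\theta_t(1-f_i)\big)\deg_i-\alpha\ln\deg_i\Big].
$$

Minimize each term over $\deg_i$, and compare with the graph of weight $2\alpha/\zeta_t$ on $M$. Using $\ln(1+x)\ge x/2$ on $[0,1]$, we obtain

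$$
\Delta_t(w_t)\ge\frac{\alpha\theta_t}2\sum_i(1-f_i)-\frac{4\alpha^2\beta d}{S^2}. \tag{B.3}
$$

Compare the observations in slot $t$ with those under the covariance $S(1-\theta_t)I$. Only fully observed matched pairs contribute to the relative entropy. Each contributes $-\frac12\ln(1-\theta_t^2/(1-\theta_t)^2)\le\theta_t^2$. Earlier blocks are independent of $M$. The mutual information $\mathcal I$ between $M$ and all observations up to slot $t$ thus satisfies

$$
\mathcal I\le2KN\omega^2(K\nu/3)^2\le N\ln d/36 .
$$

Let each node $i\le N$ guess its partner by sampling a neighbor in proportion to the weights $w_t$. The number $X$ of correct guesses has mean $\mathbb E\sum_{i\le N}f_i$. Under the product of the laws of $M$ and the guesses, any $j$ specified guesses are all correct with probability at most $(N-j)!/N!$. Under that product law,

$$
\mathbb E N^X\le\sum_{j=0}^N\binom Nj(N-1)^j\frac{(N-j)!}{N!}\le\mathrm e^N .
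$$

Apply the variational inequality $\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\ln\mathbb E_Q\mathrm e^f$ with $f=X\ln N$. Together with data processing, it gives under the true law

$$
\mathbb EX\le(\mathcal I+N)/\ln N\le N/2\qquad(N\ge10).
$$

Hence $\mathbb E\sum_i(1-f_i)\ge d/4$. The block average of $\theta_t$ is $K\nu/6\ge\delta/24$. By (B.3), the expected regret per slot in each complete block is at least

$$
\alpha d\delta/192-4\alpha^2\beta d/S^2 .
$$

Choose $S$ so that the second term is at most half the first. Some deterministic sequence of matchings attains at least the average regret, which proves (ii). ∎

## Appendix C. Proof of Proposition 1

(a) Take $\hat z_t=c\mathbf 1$ with $c>0$ and $c\varepsilon<2\alpha$. By symmetry and the optimality conditions, its minimizer $\hat w$ is a positive multiple of $\mathbf 1$. Let $e$ be a small nonzero vector that alternates in sign, with constant magnitude, around a 4-cycle and vanishes elsewhere. Adding a multiple of $e$ does not change the degrees.

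For $z_t=\hat z_t\mp e$, the minimizer is therefore $\hat w\pm e/(4\beta)$. In both cases the minimum equals $\phi(\hat w;\hat z_t)-\|e\|_2^2/(8\beta)$. For any $w$, the average of the two gaps is $\hat\Delta_t(w)+\|e\|_2^2/(8\beta)$. The M step receives the same input in both cases, so one sign gives the claim.

(b) Take $d=2$, $\alpha=\beta=1$, $z_t=1$ and $w_0=1$. The derivative $1+4w-2/(w+\varepsilon)$ lies in $[1.7,5]$ for $w\in[0.8,1]$. The stepsize allowed in [1] is at most $\varepsilon^2/2$. The iterates thus remain in $[0.9,1]$ for at least $\lfloor1/(25\varepsilon^2)\rfloor$ slots. Each of these slots has a gap of at least $0.17$.

(c) Let $z$ equal $1$ on $\{1,2\}$ and $\{3,4\}$, and $2$ on the other four edges. The loss is $\sum_i(\deg_i/2-\ln\deg_i)$ plus the total weight of those four edges. The gap is thus at least that total weight. If the regret on this constant sequence exceeds $\ln T$, we are done. Otherwise, in some slot $t\le T$, the total is at most $(\ln T)/T$.

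From that slot on, add $T$ to $z$ on every edge at node $2$. This corresponds to adding independent noise of variance $T$ at that node. An edgewise rule does not alter its slot-$t$ weights on $\{1,3\}$ and $\{1,4\}$, so $\deg_1\le\deg_2+(\ln T)/T$. With $x=T\deg_2$, its loss in that slot is at least

$$
2\ln T+x-\ln x-\ln(x+\ln T)-O(1)\ge2\ln T-\ln\ln T-O(1).
$$

The graph with weight $1/T$ on $\{1,2\}$ and unit weights on the edges avoiding node $2$ has loss $\ln T+O(1)$. The gap is therefore $\Omega(\ln T)$. ∎
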